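\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\G}{\mathbb{G}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Variations of poverty and inequality measures]{On the joint law of the variations of poverty and Theil-like inequality measures: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mergane and Lo found the joint asymptotic law of the variations, between two periods, of a General Poverty Index (\textit{GPI}) and of a Theil-like inequality measure, and deduced the law of their ratio. The hard part is an asymptotic representation of the GPI, which they take from earlier work. We give a short proof of the whole result, representation included. The error made in linearizing the ranks is linear in the deprivation function, and a binomial variance bounds it by the $L^1$ norm of that function. It is therefore enough to treat the indicator of an interval, for which the statistic is a Riemann sum. No uniform convergence of an empirical or quantile process is used. We also make explicit a moment condition that the original proof uses, and show that it cannot be omitted.
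\end{abstract}

\maketitle

\section{INTRODUCTION}\label{sec1}

A fall in poverty may come with a rise or with a fall in inequality. One way to relate the two movements is to divide the variation of a poverty index by that of an inequality measure. Both are estimated from the same households, so inference on the ratio requires their joint law.

Let $(X^{(1)}_j,X^{(2)}_j)$, $1\le j\le n$, be independent copies of the pair $(X^{(1)},X^{(2)})$ of positive incomes of a household at periods $1$ and $2$. The marginal distribution functions $G_1$ and $G_2$ are continuous, and the dependence between the periods is arbitrary. At period $i$, let $X^{(i)}_{1,n}\le\dots\le X^{(i)}_{n,n}$ be the ordered incomes, $Z=Z(i)$ the poverty line and $Q=Q_n(i)$ the number of incomes not exceeding $Z$. The General Poverty Index \cite{lss,losall} is
\begin{equation}\label{gpi}
J_n(i)=\frac{A(Q,n,Z)}{n\sum_{j=1}^{Q}w(j)}\sum_{j=1}^{Q}w(\mu_1n+\mu_2Q-\mu_3j+\mu_4)\,
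d\Big(\frac{Z-X^{(i)}_{j,n}}{Z}\Big),
\end{equation}
where $A,w,d$ are measurable and $\mu_1,\dots,\mu_4$ are constants.\footnote{The sum in the denominator is printed with upper limit $n$ in \cite{ml}. The limit $Q$ is that of \cite{losall}, and it is the one that agrees with the centering used in \cite{ml}.} The Theil-like inequality measures are
\begin{equation}\label{tlim}
I_n(i)=\phi\big(B_n(i),\mu_n(i)\big),\qquad \phi(x,m)=\tau\Big(\frac{x}{h_1(m)}-h_2(m)\Big),
\end{equation}
where $B_n(i)$ and $\mu_n(i)$ are the sample means of $h(X^{(i)})$ and $X^{(i)}$. Suitable choices of $\tau,h,h_1,h_2$ give the Generalized Entropy, the Mean Logarithmic Deviation and the measures of Theil, Atkinson, Champernowne and Kolm.

Write $\Delta$ for the value at period $2$ minus the value at period $1$. The main theorem of Mergane and Lo \cite[Theorem 4]{ml} says that the pair $(\Delta J_n,\Delta I_n)$ and the ratio $R_n=\Delta J_n/\Delta I_n$ are asymptotically normal, with explicit variances.

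The difficulty comes from the ranks in (\ref{gpi}). In \cite{ml} it is handled in two stages. First, a theorem of Lo and Sall \cite{losall} is quoted, which writes the GPI as an average plus a residual process that still depends on the ranks. Its proof uses mean value expansions, the uniform convergence of empirical quantiles and a weak convergence theorem from \cite{lonote}. Next, the residual process is replaced by an integral of the empirical process. Lo, Kpanzou and Da \cite[Theorem 3]{lkd} recently treated this second stage with the Bahadur--Kiefer theorem, under an extra condition on the quantile process. Other approaches to these indices rest on Hungarian approximations \cite{lss} or on bracketing entropy \cite{secklo}. One can also follow the classical route of Chernoff and Savage \cite{cs} and Moore \cite{moore}. There one expands the weight at every observation, controls the Taylor remainders uniformly, and must then dispose of a double sum, for instance by Hoeffding's projection \cite{hoeffding}.

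Our proof replaces these steps by one elementary lemma. We regard the linearization error as a linear function of the deprivation $q$, that is, of $d$ read on the quantile scale. A crude bound shows that it is continuous in $q\in L^1$, uniformly in $n$. So we may take for $q$ the indicator of an interval $(0,t]$. The ranks that occur are then consecutive integers, and a Riemann sum and an integration by parts finish the work.

The scheme of a moment inequality followed by approximation is standard. In rank theory it was used by H\'ajek \cite{hajek}, who approximates the score function. We keep the score and approximate the function that it multiplies, which removes the need for a projection. The primitive of the weight is also a familiar tool for $L$-statistics; see Boos \cite{boos}. For the inequality measure and for the ratio we use the delta method, as in \cite{ml}.

Section \ref{sec2} states the lemma and the representation of the GPI. Section \ref{sec3} states the limit theorems, numbered as in \cite{ml}, and compares the hypotheses. All four theorems are proved in Section \ref{sec4}. Section \ref{sec5} is an appendix on the moment condition.

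\section{Empirical process and representation of the GPI}\label{sec2}

\subsection{The functional empirical process}
Put $U_j=G_1(X^{(1)}_j)$ and $V_j=G_2(X^{(2)}_j)$. These variables are uniform on $(0,1)$, and the law of $(U_j,V_j)$ is the copula $C$ of the incomes. Almost surely there are no ties within a period, $X^{(1)}_j=G_1^{-1}(U_j)$ and $X^{(2)}_j=G_2^{-1}(V_j)$. For $f\in L^1(C)$, let
\[
\G_n(f)=\frac1{\sqrt n}\sum_{j=1}^n\Big(f(U_j,V_j)-\int f\,dC\Big).
\]
Variances and covariances of functions are taken under $C$. Let $\G$ be the centered Gaussian process on $L^2(C)$ with $\E\,\G(f_1)\G(f_2)=\Cov(f_1,f_2)$. We only use two facts about $\G_n$. The law of large numbers gives $\G_n(f)=\op(\sqrt n)$ for $f\in L^1(C)$. The central limit theorem gives $(\G_n(f_1),\G_n(f_2))\to_d(\G(f_1),\G(f_2))$ for $f_1,f_2\in L^2(C)$.

\subsection{The representation}
Consider one period, say the first, and drop its index. Let $\U_n$ be the empirical distribution function of $U_1,\dots,U_n$, and put
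\[
D_n(s)=\U_n(s)-s,\qquad p=G(Z),\qquad p_n=\U_n(p)=Q/n.
\]
The partial derivatives of a function $c(x,y)$ are denoted by $c_x$ and $c_y$. If $c$ is Lipschitz, then $c_y(p,s)$ exists for almost every $s$.

\begin{lemma}\label{lem}
Let $c$ be Lipschitz on $[0,1]^2$, and suppose that $c_x(p,s)$ exists for almost every $s$. Then, for every $q\in L^1(0,1)$, the quantity
\begin{align*}
r_n(q)={}&\frac1n\sum_{j=1}^n\big\{c(p_n,\U_n(U_j))-c(p,U_j)\big\}q(U_j)\\
&-\int_0^1\big\{c_x(p,s)D_n(p)+c_y(p,s)D_n(s)\big\}q(s)\,ds
\end{align*}
is $\op(n^{-1/2})$.
\end{lemma}

We apply the lemma to $e=\ind_{(0,p]}$ and to the deprivation function
\[
q(s)=d\Big(\frac{Z-G^{-1}(s)}{Z}\Big)\ \text{ for } s\le p,\qquad q(s)=0\ \text{ for } s>p.
\]
The hypotheses on the index are the following.

\begin{itemize}
\item[(A1)] $0<\beta<p<\xi<1$ for some constants $\beta,\xi$.
\item[(A2)] There are a normalization $\kappa=\kappa(n,Q)$ and functions $c,\pi$ such that
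\begin{gather*}
\max_{1\le j\le Q}\Big|\frac{A(Q,n,Z)}{\kappa}\,w(\mu_1n+\mu_2Q-\mu_3j+\mu_4)-c\Big(\frac Qn,\frac jn\Big)\Big|=\op(n^{-1/2}),\\
\max_{1\le j\le Q}\Big|\frac{w(j)}{\kappa}-\frac1n\,\pi\Big(\frac Qn,\frac jn\Big)\Big|=\op(n^{-3/2}).
\end{gather*}
\item[(A3)] $c$ and $\pi$ are Lipschitz on $[\beta,\xi]\times[0,1]$, and $c_x(p,s)$ and $\pi_x(p,s)$ exist for almost every $s$.
\item[(A4)] $q$ is integrable and $H_\pi=\int_0^1\pi(p,s)e(s)\,ds\neq0$.
\end{itemize}

Put $H_c=\int_0^1c(p,s)q(s)\,ds$ and
\[
g_c(s)=c(p,s)q(s)+e(s)\int_0^1c_x(p,t)q(t)\,dt,\qquad \nu_c(s)=c_y(p,s)q(s).
\]
Define $g_\pi$ and $\nu_\pi$ in the same way, with $(\pi,e)$ in place of $(c,q)$, and let
\[
J=\frac{H_c}{H_\pi},\qquad g=\frac{g_c-Jg_\pi}{H_\pi},\qquad \nu=\frac{\nu_c-J\nu_\pi}{H_\pi}.
\]
Thus $J$ is the exact index, and $g,\nu$ are the functions of \cite[Section 2.2]{ml} composed with $G^{-1}$. All these functions are integrable. For any integrable $\nu$, we write $\bar\nu$ for the bounded function $\bar\nu(u)=\int_u^1\nu(s)\,ds$.

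\begin{theorem}\label{thR}
Under \textup{(A1)--(A4)},
\begin{equation}\label{R}
\sqrt n\,(J_n-J)=\G_n(g+\bar\nu)+\op(1).
\end{equation}
\end{theorem}

\section{Results and commentaries}\label{sec3}

\subsection{Notations}
For the inequality measure, let $\mu(i)=\E X^{(i)}$, $B(i)=\E h(X^{(i)})$ and $I(i)=\phi(B(i),\mu(i))$. The hypotheses, for $i=1,2$, are these.

\begin{itemize}
\item[(B1)] $h_1$ and $h_2$ are differentiable at $\mu(i)$, $h_1(\mu(i))\ne0$, and $\tau$ has a derivative $K_i$ at $B(i)/h_1(\mu(i))-h_2(\mu(i))$.
\item[(B2)] $X^{(i)}$ and $h(X^{(i)})$ are square integrable.
\end{itemize}

Set
\begin{gather*}
\ell_i(x)=K_i\Big\{\frac{h(x)}{h_1(\mu(i))}-\Big(\frac{B(i)h_1'(\mu(i))}{h_1(\mu(i))^2}+h_2'(\mu(i))\Big)x\Big\},\\
F_I^\star(u,v)=\ell_2(G_2^{-1}(v))-\ell_1(G_1^{-1}(u)).
\end{gather*}

For the poverty index, let $J(i),g_i,\nu_i$ be the objects of Section \ref{sec2} at period $i$, and set
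\begin{gather*}
F_J^\star(u,v)=g_2(v)-g_1(u),\qquad f_{1,s}(u,v)=\ind_{(u\le s)},\qquad f_{2,s}(u,v)=\ind_{(v\le s)},\\
Y=\int_0^1\big\{\nu_2(s)\G(f_{2,s})-\nu_1(s)\G(f_{1,s})\big\}\,ds.
\end{gather*}
Here we take continuous versions of the Brownian bridges $s\mapsto\G(f_{i,s})$. The variances involve the numbers
\begin{align*}
\gamma_1&=\int_0^1\!\!\int_0^1\nu_2(s)\nu_2(t)\,(\min(s,t)-st)\,ds\,dt,\\
\gamma_2&=\int_0^1\!\!\int_0^1\nu_2(s)\nu_1(t)\,(C(t,s)-st)\,ds\,dt,\\
\gamma_3&=\int_0^1\!\!\int_0^1\nu_1(s)\nu_1(t)\,(\min(s,t)-st)\,ds\,dt,
\end{align*}
and, for $F\in L^2(C)$,
\begin{align*}
\Lambda(F)={}&\int_0^1\Big\{\nu_2(s)\int_{(0,1)\times(0,s]}F\,dC-\nu_1(s)\int_{(0,s]\times(0,1)}F\,dC\Big\}ds\\
&-\int F\,dC\int_0^1s\,(\nu_2(s)-\nu_1(s))\,ds.
\end{align*}

\subsection{Main theorems}
We begin with the inequality measure.

\begin{theorem}\label{thI}
Under \textup{(B1)} and \textup{(B2)},
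\[
\sqrt n\,(\Delta I_n-\Delta I)\to_d\G(F_I^\star)\sim\mathcal N(0,\Gamma_I),\qquad \Gamma_I=\Var(F_I^\star).
\]
\end{theorem}

The poverty index comes next.

\begin{theorem}\label{thJ}
If \textup{(A1)--(A4)} hold at both periods and $F_J^\star\in L^2(C)$, then
\[
\sqrt n\,(\Delta J_n-\Delta J)\to_d\G(F_J^\star)+Y\sim\mathcal N(0,\Gamma_J),
\]
where $\Gamma_J=\Var(F_J^\star)+\gamma_1-2\gamma_2+\gamma_3+2\Lambda(F_J^\star)$.
\end{theorem}

The main theorem combines the two.

\begin{theorem}\label{thM}
Under the hypotheses of Theorems \ref{thI} and \ref{thJ},
\[
\sqrt n\begin{pmatrix}\Delta J_n-\Delta J\\ \Delta I_n-\Delta I\end{pmatrix}\to_d
\mathcal N_2\left(0,\begin{pmatrix}\Gamma_J&\Gamma_{I,J}\\ \Gamma_{I,J}&\Gamma_I\end{pmatrix}\right),
\]
where $\Gamma_{I,J}=\Cov(F_I^\star,F_J^\star)+\Lambda(F_I^\star)$. If $\Delta I\ne0$, put $R=\Delta J/\Delta I$, $a=1/\Delta I$ and $b=\Delta J/(\Delta I)^2$. Then
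\[
\sqrt n\,(R_n-R)\to_d a\big(\G(F_J^\star)+Y\big)-b\,\G(F_I^\star),
\]
and the limit is centered normal with variance $\Gamma=a^2\Gamma_J+b^2\Gamma_I-2ab\,\Gamma_{I,J}$.
\end{theorem}

\subsection{Commentaries}
The limits and the variances are those of \cite{ml}. We now compare the hypotheses with theirs.

\subsubsection{The poverty index}
(A1) and (A2) are their (H1), (H2a) and (H2b). Their (H3) asks for uniformly continuous partial derivatives. Such derivatives are bounded on $[\beta,\xi]\times(0,1)$, so (H3) implies (A3), the functions being extended by continuity. Their (H6) gives $H_\pi\neq0$. The monotonicity conditions (H4) and (H5) are not needed.

The representation quoted in \cite{ml} is established in \cite{losall} for a continuous $d$ bounded by one, an assumption that \cite{ml} does not repeat. We only ask that $q$ be integrable, which allows discontinuous and unbounded $d$. As in \cite{ml}, a second moment is required of the difference $F_J^\star$ alone. The results of \cite{losall,secklo} are also uniform over families of indices. That uniformity plays no role in \cite{ml}, and we do not claim it.

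\subsubsection{The inequality measure}
(B1) is needed to define $F_I^\star$, just as $\Delta I\ne0$ is needed to define $R$. In place of (B2), Theorem 2 of \cite{ml} mentions only finite means and $F_I^\star\in L^2(C)$. Its proof, however, applies the delta method at rate $\sqrt n$ to $\mu_n(i)$ and $B_n(i)$, and so uses (B2). Section \ref{sec5} shows that the statement is false under the printed conditions alone.

\subsubsection{Two special cases of the lemma}
In their Sections 3.1 and 4, Mergane and Lo write the index with a weight $c(j/n)$ that does not depend on $Q$, and without a denominator. For this form, with $c$ Lipschitz and $q$ integrable, (\ref{R}) is Lemma \ref{lem} itself, and the proofs of Theorems \ref{thJ} and \ref{thM} are unchanged. The choice $c(x,y)=y$ settles the residual process for every integrable $\nu$:
\[
\frac1{\sqrt n}\sum_{j=1}^nD_n(U_j)\nu(U_j)=\sqrt n\int_0^1D_n(s)\nu(s)\,ds+\op(1).
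\]

\subsection{Some poverty indices}
Under (A1), the usual indices satisfy (A2) and (A3) with the choices below. The two errors in (A2) are $\Op(n^{-1})$ and $\Op(n^{-2})$. Sen's index is Kakwani's with $k=1$.

\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}
\hline\hline
 & Foster--Greer--Thorbecke & Kakwani, $k\ge1$ & Shorrocks\\ \hline
$w(t)$ & $1$ & $t^k$ & $t$\\
weight of rank $j$ & $1$ & $(Q+1-j)^k$ & $2n-2j+1$\\
$A$ & $Q$ & $Q$ & $Q(Q+1)/(2n)$\\
$\kappa$ & $Q$ & $Qn^k$ & $Q(Q+1)/2$\\
$c(x,y)$ & $1$ & $\max(x-y,0)^k$ & $2(1-y)$\\
$\pi(x,y)$ & $1/x$ & $y^k/x$ & $2y/x^2$\\ \hline\hline
\end{tabular}
\end{center}

\section{Proofs of the theorems}\label{sec4}

\begin{proof}[Proof of Lemma \ref{lem}]
Choose $L$ with $|c(x,y)-c(x',y')|\le L(|x-x'|+|y-y'|)$.

\emph{Reduction to indicators.} Condition on $U_j$, and let $t$ be either $U_j$ or a constant in $[0,1]$. The terms of $nD_n(t)=\sum_k(\ind_{(U_k\le t)}-t)$ are bounded by one in absolute value. The $j$th is constant, and the others are independent and centered. Hence
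\begin{equation}\label{bin}
\E\big(D_n(t)^2\mid U_j\big)\le1/n.
\end{equation}
In the definition of $r_n(q)$, the first brace is at most $L(|D_n(p)|+|D_n(U_j)|)$ in absolute value, and the second is at most $L(|D_n(p)|+|D_n(s)|)$. So (\ref{bin}) and the conditional Cauchy--Schwarz inequality give
\[
\sqrt n\,\E|r_n(q)|\le4L\|q\|_1 .
\]
Now $r_n$ is linear. If the lemma holds for $\tilde q$, Markov's inequality therefore yields, for every $\varepsilon>0$,
\[
\limsup_{n\to\infty}\mathbb P\big(\sqrt n\,|r_n(q)|>2\varepsilon\big)\le4L\|q-\tilde q\|_1/\varepsilon .
\]
Step functions are dense in $L^1(0,1)$, so it suffices to treat $q=\ind_{(0,t]}$ with $0<t\le1$.

\emph{The case of an indicator.} The observations $U_j\le t$ have ranks $1,2,\dots,n\U_n(t)$. We thus have a Riemann sum:
\begin{align}
\frac1n\sum_{U_j\le t}c(p_n,\U_n(U_j))
&=\int_0^{\U_n(t)}c(p_n,s)\,ds+O(1/n)\notag\\
&=\int_0^tc(p,s)\,ds+D_n(p)\int_0^tc_x(p,s)\,ds\label{one}\\
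&\qquad+c(p,t)D_n(t)+\op(n^{-1/2}).\notag
\end{align}
For the second equality, split the integral at $t$, and note that $D_n(p)$ and $D_n(t)$ are $\Op(n^{-1/2})$ by (\ref{bin}). By dominated convergence, $x\mapsto\int_0^tc(x,s)\,ds$ has derivative $\int_0^tc_x(p,s)\,ds$ at $p$. The integral from $t$ to $\U_n(t)$ differs from $c(p,t)D_n(t)$ by at most $L|D_n(t)|(|D_n(p)|+|D_n(t)|)$.

On the other hand, integrating $\int_{(0,t]}c(p,s)\,dD_n(s)$ by parts gives exactly
\begin{equation}\label{two}
\frac1n\sum_{U_j\le t}c(p,U_j)=\int_0^tc(p,s)\,ds+c(p,t)D_n(t)-\int_0^tc_y(p,s)D_n(s)\,ds.
\end{equation}
Subtracting (\ref{two}) from (\ref{one}), we get $r_n(\ind_{(0,t]})=\op(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thR}]
In $c(x,y)$ and $\pi(x,y)$, replace $x$ by the nearest point of $[\beta,\xi]$. Both functions become Lipschitz on $[0,1]^2$, and (A2) still holds because $p_n\to p$ in probability. Write $J_n=N_n/M_n$ with $M_n=\kappa^{-1}\sum_{j\le Q}w(j)$. The rank of the $j$th income is $n\U_n(U_j)$, and $n^{-1}\sum_j|q(U_j)|=\Op(1)$. So (A2) gives
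\begin{align*}
N_n&=\frac1n\sum_{j=1}^nc(p_n,\U_n(U_j))\,q(U_j)+\op(n^{-1/2}),\\
M_n&=\frac1n\sum_{j=1}^n\pi(p_n,\U_n(U_j))\,e(U_j)+\op(n^{-1/2}).
\end{align*}
We have $\sqrt nD_n(p)=\G_n(e)$ and, by Fubini's theorem, $\sqrt n\int_0^1D_n(s)\nu(s)\,ds=\G_n(\bar\nu)$ for any integrable $\nu$. Lemma \ref{lem} thus reads
\begin{align*}
\sqrt n\,(N_n-H_c)&=\G_n(g_c+\bar\nu_c)+\op(1),\\
\sqrt n\,(M_n-H_\pi)&=\G_n(g_\pi+\bar\nu_\pi)+\op(1).
\end{align*}
The law of large numbers gives $N_n-JM_n=\op(1)$. Since $g_\pi+\bar\nu_\pi$ is bounded, we also have $M_n^{-1}=H_\pi^{-1}+\Op(n^{-1/2})$. Therefore
\[
J_n-J=\frac{N_n-JM_n}{M_n}=\frac{(N_n-H_c)-J(M_n-H_\pi)}{H_\pi}+\op(n^{-1/2}),
\]
and (\ref{R}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thI}]
By (B2), the vector $(B_n(i)-B(i),\mu_n(i)-\mu(i))$ is $\Op(n^{-1/2})$. By (B1), $\phi$ is differentiable at $(B(i),\mu(i))$, and $\ell_i(x)$ is the scalar product of its gradient with $(h(x),x)$. Expanding $\phi$ to first order at each period and subtracting, we obtain
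\begin{equation}\label{repI}
\sqrt n\,(\Delta I_n-\Delta I)=\G_n(F_I^\star)+\op(1).
\end{equation}
As $F_I^\star\in L^2(C)$, the central limit theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thJ}]
Introduce the bounded function
\[
W(u,v)=\bar\nu_2(v)-\bar\nu_1(u)=\int_0^1\big\{\nu_2(s)f_{2,s}(u,v)-\nu_1(s)f_{1,s}(u,v)\big\}\,ds.
\]
Theorem \ref{thR}, applied at each period, gives
\begin{equation}\label{repJ}
\sqrt n\,(\Delta J_n-\Delta J)=\G_n(F_J^\star+W)+\op(1)\to_d\G(F_J^\star)+\G(W).
\end{equation}
We have $\int f_{i,s}\,dC=s$, $\Cov(f_{i,s},f_{i,t})=\min(s,t)-st$ and $\Cov(f_{2,s},f_{1,t})=C(t,s)-st$. Hence, by Fubini's theorem,
\begin{equation}\label{cov}
\Var(W)=\gamma_1-2\gamma_2+\gamma_3,\qquad \Cov(F,W)=\Lambda(F)\quad\text{for }F\in L^2(C).
\end{equation}
So $\Var(F_J^\star+W)=\Gamma_J$. The same computation shows that $\E Y^2$ and $\E(Y\G(W))$ both equal $\Var(W)$. Thus $\E(Y-\G(W))^2=0$, and $\G(W)=Y$ almost surely.
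\end{proof}

\begin{proof}[Proof of Theorem \ref{thM}]
By (\ref{repI}), (\ref{repJ}) and the central limit theorem in $\mathbb R^2$, the normalized pair converges in law to $(\G(F_J^\star)+Y,\G(F_I^\star))$. By (\ref{cov}), the covariance of the two coordinates is $\Cov(F_I^\star,F_J^\star+W)=\Gamma_{I,J}$. If $\Delta I\neq0$, then with probability tending to one
\[
R_n-R=\frac{(\Delta J_n-\Delta J)-R\,(\Delta I_n-\Delta I)}{\Delta I_n}.
\]
Since $1/\Delta I_n\to a$ in probability and $aR=b$, Slutsky's lemma gives the stated limit, whose variance is $\Gamma$.
\end{proof}

\section{Appendix: the moment condition}\label{sec5}

This section is not used in the proofs above. It relies on two classical results, both in \cite{durrett}.

We first show that finite means and $F_I^\star\in L^2(C)$ do not suffice for Theorems \ref{thI} and \ref{thM}. Fix $1<\alpha<4/3$. Let $X^{(1)}$ be standard exponential, and let $\mathbb P(X^{(2)}>x)=(1+x)^{-\alpha}$ for $x>0$, so that $X^{(2)}$ has mean $m=1/(\alpha-1)$. Take
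\[
\tau(s)=h(s)=s,\qquad h_1\equiv1,\qquad h_2(s)=s-(s-m)^2 .
\]
Then $I_n(i)=(\mu_n(i)-m)^2$ and $\Delta I=-(m-1)^2\ne0$. The function $F_I^\star(u,v)=2(m-1)G_1^{-1}(u)$ is square integrable. By the stable limit theorem, $S_n=n^{1-1/\alpha}(\mu_n(2)-m)$ converges in law to a nondegenerate $\alpha$-stable variable, which has no atom. Hence
\[
\sqrt n\,(I_n(2)-I(2))=n^{2/\alpha-3/2}S_n^2\to\infty
\]
in probability. As $\sqrt n\,(I_n(1)-I(1))=\Op(1)$, the sequence $\sqrt n\,(\Delta I_n-\Delta I)$ has no limit law.

For smooth measures, $4/3$ is the exact threshold. Suppose that $\phi$ is twice continuously differentiable near $(B(i),\mu(i))$, and that $X^{(i)}$ and $h(X^{(i)})$ have finite absolute moments of order $4/3$. The Marcinkiewicz--Zygmund law states that, under such a moment, a sample mean differs from its expectation by $o(n^{-1/4})$ almost surely. The quadratic remainder in the expansion of $\phi$ is then $o(n^{-1/2})$, so (\ref{repI}) still holds. In this case Theorems \ref{thI} and \ref{thM} remain true, with the same proofs, when (B2) is replaced by the condition $F_I^\star\in L^2(C)$ of \cite{ml}.

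\end{document}
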